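# The Worst-Case Coefficient of Determination in Fréchet Regression for Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an intercept never fits worse than the sample mean, but global Fréchet regression, its extension to responses in a metric space, can. We determine by how much, for every metric space and every number $p$ of predictors. Up to absolute constants, the largest ratio of residual to total sum of squares is the square of the largest share of the trace carried by the $p$ leading absolute eigenvalues in classical multidimensional scaling. The ratio is of order $\log^2p$ on spheres of any dimension and at least $p^{1/3}$ for $3\times3$ covariance matrices with the affine-invariant metric. For bivariate distributions with the Wasserstein metric it is of order $p$, the largest possible. For rotation data, we construct a noiseless regression that nine predictors fit perfectly and in which further predictors drive every fitted value to the maximal distance from its response.

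*MSC:* Primary 62R20; secondary 62J99, 51F99.

*Keywords:* Random Objects; Goodness of Fit; Multidimensional Scaling; Ky Fan Norms; Negative Weights.

## 1. Introduction

Linear regression comes with a guarantee that needs no model: the residual sum of squares is at most the total sum of squares. A poor choice of predictors may be useless, but on the observed data it does no harm. This is why $R^2$ lies in $[0,1]$ and can be read as a fraction of explained variance.

Petersen and Müller (2019) extended linear regression to responses in a metric space by using the least squares weights to form weighted Fréchet means. They also introduced a Fréchet coefficient of determination and proposed it for testing and model selection. It has since been used, for example, in feature screening (Xu et al., 2026). However, each fitted value solves its own minimization problem, with weights that may be negative, and the residual sum of squares is never minimized. We ask how much worse than a constant the fit can be, and which feature of the space decides this.

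Work on negative weights has concentrated on convergence rates (Schötz, 2022) and on existence and computation (Nguyen and Uribe, 2026; Zhou and Uribe, 2026). Song et al. (2026) and He, Chen and Chen (2026) study other coefficients, which lie in $[0,1]$ by construction and do not compare the residuals of the global fit with those of the mean. Closest to our approach, Ciliberto, Rosasco and Rudi (2020) prove consistency of weighted loss minimizers when the loss factors through a Hilbert space. That condition is a sufficient one, and we know of no earlier result on how negative the Fréchet $R^2$ can be.

Our main result identifies the worst case, for each $p$ and up to absolute constants, with a spectral quantity that involves no regression. Evaluating this quantity gives the following.

| Response space | Largest value of $1-\hat R^2_\oplus$ |
|---|---|
| Convex subset of a Hilbert space | at most $1$ |
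| Positive orthant of a sphere | bounded |
| Sphere of any dimension | of order $\log^2p$ |
| Any closed manifold; hyperbolic space | at least of order $\log^2p$ |
| $3\times3$ covariance matrices, affine-invariant metric | at least of order $p^{1/3}$ |
| Distributions on a square, Wasserstein metric | of order $p$ |

Section 2 contains the definitions and Section 3 the general theory. Manifolds are treated in Section 4, and distributions and covariance matrices in Section 5. Section 6 shows that failure also occurs when all observations have the same leverage. The proofs are collected in the Appendix.

## 2. Global Fréchet Regression and Its Residuals

### 2.1. Preliminaries

Let $(\Omega,d)$ be a metric space. A *sample* consists of pairs $(X_i,Y_i)\in\mathbb R^p\times\Omega$, $i=1,\dots,n$, where the $Y_i$ are not all equal and $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$ is invertible. The fitted values of global Fréchet regression are

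$$\hat Y_i\in\operatorname*{argmin}_{\omega\in\Omega}\sum_{j=1}^nH_{ij}\,d^2(Y_j,\omega),\qquad H_{ij}=\frac1n\left\{1+(X_j-\bar X)^T\hat\Sigma^{-1}(X_i-\bar X)\right\}.\tag{2.1}$$

Here $H$ is the usual hat matrix, and $H_{ii}$ is the leverage of observation $i$. The Fréchet coefficient of determination is

$$\hat R^2_\oplus=1-\frac{\sum_id^2(Y_i,\hat Y_i)}{\min_{\omega}\sum_id^2(Y_i,\omega)}.$$

We study

$$\rho_p(\Omega)=\sup\,(1-\hat R^2_\oplus),$$

where the supremum is over all samples with $p$ predictors. All results hold however ties in (2.1) are resolved. The letter $C$ denotes a positive absolute constant whose value may change.

### 2.2. Principal Coordinates

For points $y_1,\dots,y_n\in\Omega$, not all equal, classical multidimensional scaling diagonalizes

$$B=-\tfrac12J\big(d^2(y_i,y_j)\big)J,\qquad J=I-n^{-1}\mathbf 1\mathbf 1^T.$$

Its trace is $(2n)^{-1}\sum_{i,j}d^2(y_i,y_j)>0$. Order its eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, put $\lambda_i=0$ for $i>n$, and define

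$$\tau_p(\Omega)=\sup\frac{|\lambda_1|+\dots+|\lambda_p|}{\lambda_1+\dots+\lambda_n}.$$

The supremum is over all finite lists of points, with repetitions allowed. For Euclidean data the ratio is the proportion of variance explained by $p$ principal components, so that $\tau_p=1$. In general some eigenvalues are negative, and the ratio can exceed one.

## 3. Theory

The only assumption is that fitted values exist.

- **(A0)** $\Omega$ has at least two points, and $\sum_jw_jd^2(y_j,\cdot)$ attains its infimum for all $y_1,\dots,y_n\in\Omega$ and all real $w_j$ that sum to one.

This holds when closed balls are compact, and for closed convex subsets of Hilbert spaces.

**Theorem 1.** *Suppose (A0) holds. Then for every $p\ge1$,*

$$\tfrac1{16}\,\tau_p(\Omega)^2\le\rho_p(\Omega)\le49\,\tau_p(\Omega)^2.$$

**Corollary 1.** *Suppose (A0) holds.*

*A. For all $p$, $\rho_p(\Omega)\le25p$.*

*B. The coefficient $\hat R^2_\oplus$ is bounded below, uniformly over samples and over $p$, if and only if there is $K<\infty$ such that $\sum_{\lambda_i<0}|\lambda_i|\le K\operatorname{tr}B$ for all finite lists of points.*

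Faraway (2014) based a regression method on multidimensional scaling, and Fréchet regression was proposed as a way to avoid that step. Theorem 1 shows that the same spectrum nevertheless governs its worst case. The upper bounds also apply to ridge-type weights, with $p$ bounding the effective degrees of freedom. Their proof uses only that $H-n^{-1}\mathbf 1\mathbf 1^T$ annihilates $\mathbf 1$, has operator norm at most $1$ and has trace norm at most $p$.

Theorem 1 does not settle the sign of $\hat R^2_\oplus$ when $\tau_p$ is small. The following elementary companion does.

**Theorem 2.** *Under (A0), the following are equivalent: (i) $\rho_1(\Omega)\le1$; (ii) $\rho_p(\Omega)\le1$ for all $p$; (iii) $\Omega$ is isometric to a convex subset of a Hilbert space.*

The two main examples of Petersen and Müller (2019), univariate distributions and correlation matrices, satisfy (iii). Their third example, the sphere, does not.

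## 4. Responses on Spheres and Other Manifolds

Manifolds carry their geodesic distance. A closed manifold is compact, connected, without boundary and of positive dimension.

**Theorem 3.** *A. If $\Omega$ is a closed Riemannian manifold, or satisfies (A0) and contains a rescaled isometric copy of the hyperbolic plane, then $\rho_p(\Omega)\ge C^{-1}\log^2(p+1)$.*

*B. For the sphere $S^k$ of any dimension $k\ge1$,*

$$C^{-1}\log^2(p+1)\le\rho_p(S^k)\le C\log^2(p+1).$$

*C. If $\Omega\subset S^k$ is closed and has diameter in $(0,\pi/2]$, then $\rho_p(\Omega)\le C$.*

The logarithm is the one in the triangular truncation theorem of Kwapień and Pełczyński (1970). On a closed manifold, the responses that produce it can be taken in an arbitrarily small ball, while some fitted values move far away. For compositional data, part C therefore shows that restricting the minimization in (2.1) to the positive orthant changes the order of the worst case.

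On the sphere, $d^2$ has a bounded Hilbert factorization, and the scaling operator of the uniform distribution is of trace class (Lim and Mémoli, 2022). By part B, neither property keeps $\hat R^2_\oplus$ bounded.

## 5. Probability Distributions and Covariance Matrices as Responses

Let $\mathcal W_k$ be the probability distributions on $[0,1]^k$ with the quadratic Wasserstein metric. Let $\mathcal P_r$ be the positive definite $r\times r$ matrices with the affine-invariant metric $d(y,z)=\|\log(z^{-1/2}yz^{-1/2})\|_F$. Both satisfy (A0).

**Theorem 4.** *A. For every $k\ge2$, $\;p/72\le\rho_p(\mathcal W_k)\le25p$.*

*B. For every $r\ge3$, $\;\rho_p(\mathcal P_r)\ge C^{-1}p^{1/3}$.*

Passing from univariate to bivariate distributions thus leads from the best possible behavior to the worst. For $k\ge3$, the order in part A could also be deduced from Theorem 1 and the snowflake embeddings of Andoni, Naor and Neiman (2018). Our construction borrows their use of finely spaced atoms to move mass cheaply, and it works in the plane.

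Part B covers diffusion tensors. With the Log-Euclidean metric, the same responses always have $\hat R^2_\oplus\ge0$.

## 6. Designs with Constant Leverage

The designs behind the lower bound in Theorem 1 may have very unequal leverages. Equal leverages do not, however, restore the Euclidean guarantee.

**Theorem 5.** *For infinitely many $p$, there are $r\le2p$ and a sample of diagonal matrices in $\mathcal P_r$, with $p$ predictors and all leverages equal, for which $1-\hat R^2_\oplus\ge p/256$.*

Next let $\Omega=SO(3)$, where $d(y,z)\in[0,\pi]$ is the rotation angle of $z^{-1}y$, and let $Y$ be uniformly distributed. Take predictors $X=(f_1(Y),\dots,f_p(Y))$, where $1,f_1,\dots,f_p$ is a basis of a space $V$ of functions. The population version of the criterion in (2.1) is

$$M(\omega,X)=\big[P_V\,d^2(\cdot,\omega)\big](Y),\tag{6.1}$$

where $P_V$ is the orthogonal projection in $L^2(SO(3))$. Write $m_\oplus(X)$ for a minimizer and $R^2_\oplus=1-Ed^2(Y,m_\oplus(X))/\min_\omega Ed^2(Y,\omega)$.

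**Theorem 6.** *There are finite-dimensional spaces $V_1\subset V_2\subset\cdots$, whose union is the set of all polynomials in the matrix entries, with the following properties. Every $V_L$ has constant leverage. For $V_1$, the predictors are the nine entries of $Y$, and $m_\oplus(X)=Y$. For $V_L$ with $L$ large, $d(m_\oplus(X),Y)\ge\pi-1/L$ at every value of $Y$. Hence $R_\oplus^2=1$ for $V_1$, while*

$$R^2_\oplus\to1-\frac{\pi^2}{2+\pi^2/3}\approx-0.866\qquad\text{as }L\to\infty.$$

The coefficient of Song et al. (2026) is $D/\{D+Ed^2(Y,m_\oplus(X))\}$, where $D=\min_\omega Ed^2(Y,\omega)-EM(m_\oplus(X),X)$. The proof shows that $D\to\infty$ in this example. Their coefficient therefore tends to one while the prediction error tends to its maximum.

Theorem 6 rests on a divergent eigenvalue sum, which Ma and Stepanov (2024) found for odd-dimensional projective spaces. The mechanism resembles the divergence of Fourier expansions described by Pinsky (1994). It cannot occur on a sphere, by the argument of Ciliberto, Rosasco and Rudi (2020). There $d^2(y,\omega)=\langle\phi(y),\psi(\omega)\rangle$ with bounded continuous maps, so $\sup_\omega|M(\omega,X)-d^2(Y,\omega)|\to0$ in mean square along any increasing sequence with dense union.

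## 7. Discussion

Global Fréchet regression inherits the weights of least squares. The extent to which it inherits the guarantee is measured by $\tau_p$. If the model is correctly specified, the population coefficient is nonnegative, so a negative value is evidence of misspecification. Since an empirical distribution is itself a possible population, our lower bounds are not small-sample effects. They do not affect the validity of permutation tests of independence.

The constants in Theorem 1 have not been optimized. We have no matching upper bound for hyperbolic space. For $\mathcal P_r$ with fixed $r\ge3$, we know only that the order lies between $p^{1/3}$ and $p$. It also remains open to characterize the worst case among designs with constant leverage.

## Appendix: Proofs of Theoretical Results

### A.1. Lemmas 1 and 2

Let $\|Q\|_{(p)}$ be the Ky Fan norm, the sum of the $p$ largest singular values of a matrix $Q$. For a bounded kernel $k$ on a product of two sets, define

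$$N_p(k)=\sup\big\|\big(u_i\,k(a_i,b_j)\,v_j\big)\big\|_{(p)},$$

where the supremum is over finite lists $a_i,b_j$ and Euclidean unit vectors $u,v$. This is a norm with $N_p(1)=1$. Comparison with the Frobenius norm gives $N_p(k)\le\sqrt p\,\sup|k|$.

Let $\|k\|_h$ be the least $K$ such that every finite restriction of $k$ equals $\langle\phi(a),\psi(b)\rangle$ for Hilbert space vectors with $\sup\|\phi\|\,\sup\|\psi\|\le K$. Direct sums and tensor products give two standard facts. First, $\|\cdot\|_h$ is a norm that is submultiplicative under pointwise products. Second, the norm of a block diagonal kernel is the supremum of the norms of its blocks.

**Lemma 1.** *(a) $N_p(kk')\le\|k\|_hN_p(k')$. In particular, $N_p(k)\le\|k\|_h$.*

*(b) Let $T(s,t)=1\{s<t\}$ on $\mathbb R\times\mathbb R$ and $h_p=\sum_{r=1}^p(2r-1)^{-1}$. Then $N_p(T)\le4h_p/\pi$, and $n^{-1}\|(1\{i<j\})_{i,j\le n}\|_{(p)}\to2h_p/\pi$ as $n\to\infty$.*

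*Proof.* (a) Entrywise multiplication by $\langle\phi_i,\psi_j\rangle$ maps $Q$ to $\Phi^T(Q\otimes I)\Psi$, where $\Phi$ and $\Psi$ have operator norms $\max\|\phi_i\|$ and $\max\|\psi_j\|$. It therefore increases the operator norm by at most the factor $\|k\|_h$. By duality the same holds for the trace norm. Now use $\|Q\|_{(p)}=\min\{\|Q_1\|_{\rm tr}+p\|Q_2\|_{\rm op}:Q_1+Q_2=Q\}$ (Bhatia, 1997, Chapter IV).

(b) The Volterra operator with kernel $T$ on $L^2[0,\ell]$ has singular values $2\ell/\{(2r-1)\pi\}$. Order the points $s_i,t_j$ increasingly, with the $t_j$ first in case of ties. Represent them by consecutive subintervals of $[0,2]$ of lengths $u_i^2$ and $v_j^2$. Up to signs of rows and columns, $(u_iT(s_i,t_j)v_j)$ is the compression of the Volterra operator to the normalized indicators of these intervals. This gives the upper bound. The limit follows from Hilbert–Schmidt convergence to the Volterra operator on $[0,1]$. ∎

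For a base point $o\in\Omega$, write $|y|=d(y,o)$ and

$$[y,z]=\tfrac12\{|y|^2+|z|^2-d^2(y,z)\},\qquad c(y,z)=\frac{[y,z]}{|y||z|}\quad(y,z\ne o).$$

The triangle inequality gives $|c|\le1$. Define $\kappa_p=\sup_oN_p(c)$, so that $1\le\kappa_p\le\sqrt p$. For weights $w_j$ that sum to one,

$$\sum_jw_j\{d^2(y_j,\omega)-d^2(y_j,o)\}=|\omega|^2-2\sum_jw_j[y_j,\omega].\tag{A.1}$$

**Lemma 2.** $\tau_p/2\le\kappa_p\le2\tau_p$.

*Proof.* For any base point, $B=JGJ$ with $G=([y_i,y_j])$. Taking $o=y_l$ gives $\|B\|_{(p)}\le\kappa_p\sum_id^2(y_i,y_l)$. Averaging over $l$ gives $\|B\|_{(p)}\le2\kappa_p\operatorname{tr}B$.

Conversely, append $N$ copies of $o$ to the list, which pads $G$ with zeros. As $N\to\infty$, $JGJ-G\to0$ in trace norm, so $\|G\|_{(p)}\le\tau_p\operatorname{tr}G$. Repeating $y_i$ a total of $n_i$ times gives a matrix with the same nonzero eigenvalues as $(\sqrt{n_in_j}\,G_{ij})$. By homogeneity and continuity, $\|WGW\|_{(p)}\le\tau_p\operatorname{tr}(WGW)$ for every diagonal $W$.

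Apply this to a joint list $y_i,z_j$, with diagonal entries $u_i/|y_i|$ and $v_j/|z_j|$. The trace is $2$, and $(u_ic(y_i,z_j)v_j)$ is a submatrix. ∎

### A.2. Proofs of results in Section 3

*Proof of Theorem 1 and Corollary 1.* We show that

$$\kappa_p^2/4\le\rho_p\le(3+2\kappa_p)^2\le25\kappa_p^2.\tag{A.2}$$

The theorem then follows from Lemma 2 and $\tau_p\ge1$. The corollary follows from $\kappa_p\le\sqrt p$ and $\sum|\lambda_i|=\operatorname{tr}B+2\sum_{\lambda_i<0}|\lambda_i|$.

For the upper bound, let $o$ be a sample Fréchet mean. Put $S^2=\sum|Y_j|^2$, $\hat S^2=\sum|\hat Y_i|^2$ and $G_{ji}=[Y_j,\hat Y_i]$. Comparing $\hat Y_i$ with $o$ in (A.1) and summing over $i$ gives $\hat S^2\le2\operatorname{tr}(HG)$. Since $H-n^{-1}\mathbf 1\mathbf 1^T$ has operator norm at most $1$ and trace norm at most $p$, von Neumann's trace inequality yields

$$\operatorname{tr}(HG)\le\|G\|_F+\|G\|_{(p)}\le(1+\kappa_p)S\hat S.$$

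Thus $\hat S\le2(1+\kappa_p)S$. The residual sum of squares is at most $(S+\hat S)^2$, and the total sum of squares is $S^2$.

For the lower bound, fix $o$, points $y_1,\dots,y_q,z_1,\dots,z_q\ne o$ and unit vectors $u,v$, and let $Q_{ji}=u_jc(y_j,z_i)v_i$. In approaching $\kappa_p$, we may assume that $q\ge p$ and that all $u_j,v_i$ are positive. The singular value decomposition provides $a_j,b_i\in\mathbb R^p$ with

$$\sum_ja_ja_j^T=\sum_ib_ib_i^T=I,\qquad\sum_{i,j}b_i^Ta_j\,Q_{ji}=\|Q\|_{(p)}.$$

Set

$$w_j=\frac{u_j}{|y_j|},\qquad\Phi(\omega)=\frac12\sum_jw_ja_j[y_j,\omega],\qquad\sigma_i=\sup_{\omega\ne o}\frac{|b_i^T\Phi(\omega)|}{|\omega|}<\infty.$$

Then

$$\tfrac12\|Q\|_{(p)}=\sum_iv_i\frac{b_i^T\Phi(z_i)}{|z_i|}\le\Big(\sum_i\sigma_i^2\Big)^{1/2}.\tag{A.3}$$

Fix $\eta\in(0,1)$ and put $\theta=1-\eta^2/2$. If $\sigma_i>0$, choose $\zeta_i\ne o$ with $|b_i^T\Phi(\zeta_i)|\ge\theta\sigma_i|\zeta_i|$. Put $r_i=|\zeta_i|$ and $t_i=\pm r_i/\sigma_i$, with the sign of $b_i^T\Phi(\zeta_i)$. If $\sigma_i=0$, put $t_i=1$.

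Consider data with

- mass $w_j^2$ at $(a_j/w_j,\;y_j)$, for $j=1,\dots,q$;
- mass $t_i^{-2}$ at $(t_ib_i,\;o)$, for $i=1,\dots,q$;
- mass $N$ at $(0,\;o)$.

To obtain a sample, replace the first $2q$ masses by rationals that converge to them as $N\to\infty$, and clear denominators. We compute with the masses, since a common factor does not affect $\hat R^2_\oplus$.

As $N\to\infty$, the mean of the predictors tends to $0$ and their centered sum of squares and products tends to $2I$. The weight that the fit at $x$ assigns to the $j$th point of the first group therefore tends to $w_ja_j^Tx/2$. Since $[o,\omega]=0$, the criterion (A.1) at $x=t_ib_i$ equals

$$|\omega|^2-2t_ib_i^T\Phi(\omega)+e(\omega),\qquad|e(\omega)|\le\epsilon_N|\omega|,\quad\epsilon_N\to0.$$

Suppose $\sigma_i>0$. The criterion is at least $|\omega|^2-(2r_i+\epsilon_N)|\omega|$ everywhere, and it is at most $(1-2\theta)r_i^2+\epsilon_Nr_i$ at $\zeta_i$. Completing the square shows that every minimizer $m_i$ satisfies

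$$(|m_i|-r_i-\epsilon_N/2)^2\le2(1-\theta)r_i^2+o(1)=\eta^2r_i^2+o(1).$$

Hence $|m_i|\ge(1-\eta)|t_i|\sigma_i-o(1)$. The second group alone thus contributes at least $(1-\eta)^2\sum\sigma_i^2-o(1)$ to the residual sum of squares. The total sum of squares is at most $\sum w_j^2|y_j|^2+o(1)=1+o(1)$. Letting $N\to\infty$ and then $\eta\to0$, (A.3) gives $\rho_p\ge\|Q\|_{(p)}^2/4$. ∎

*Proof of Theorem 2.* Under (iii), $\hat Y_i$ is the point of $\Omega$ nearest to the least squares fit $g_i$. Convexity gives $\|Y_i-\hat Y_i\|\le\|Y_i-g_i\|$, and (ii) follows. Clearly (ii) implies (i).

Assume (i). Given $a\ne b$, let $o$ minimize $F=\{d^2(a,\cdot)+d^2(b,\cdot)\}/2$. Put $\varphi(\omega)=F(\omega)-F(o)-|\omega|^2$ and $F_t=tF+(1-t)d^2(o,\cdot)$. For $0\le t<1$, the unique minimizer of $F_t$ is $o$. Suppose $\varphi\not\equiv0$. Since $F_t(\omega)-F_t(o)=|\omega|^2+t\varphi(\omega)$, there is a real $t_*$ such that $o$ does not minimize $F_t$ for $t$ near $t_*$.

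Take $N$ copies of each of $a$ and $b$ at each of $X=1$ and $X=-1$. Add $N$ copies of $o$ at $X=1$, $4N$ copies of $o$ at $X=-1$, and one copy of $o$ at $x_*=6t_*-3$. The criterion at $x$ is $F_{\hat t(x)}$, where $\hat t$ is the least squares line for the indicator of the copies of $a$ and $b$. As $N\to\infty$, $\hat t(x)\to1/2+x/6$. For large $N$, the Fréchet mean and the fitted values at $\pm1$ all equal $o$, but the fitted value at $x_*$ does not. Then $\hat R^2_\oplus<0$, a contradiction. Hence

$$\tfrac12d^2(a,\omega)+\tfrac12d^2(b,\omega)=d^2(o,\omega)+F(o)\qquad\text{for all }\omega.\tag{A.4}$$

Taking $\omega=a$ and $\omega=b$ shows that $d(o,a)=d(o,b)=d(a,b)/2$.

By induction from (A.4), the uniform measure $\mu$ on any list of $2^l$ points satisfies $\int d^2(y,\omega)\,d\mu(y)=d^2(m_\mu,\omega)+v_\mu$ for some point $m_\mu$ and constant $v_\mu$. For two such measures,

$$\iint d^2\;d(\mu-\nu)\,d(\mu-\nu)=-2d^2(m_\mu,m_\nu)\le0.$$

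By density, $d^2$ is conditionally negative definite, so $\Omega$ embeds isometrically in a Hilbert space (Schoenberg, 1938). The image contains midpoints, so each point $ta+(1-t)b$ with $0\le t\le1$ lies in its closure. By (A0), the image contains a nearest point to $ta+(1-t)b$, which must be that point itself. ∎

### A.3. Proofs of results in Section 4

We use repeatedly that if a $q\times q'$ matrix $Q$ is a limit of matrices $(c(y_i,z_j))$, with the base point allowed to vary, then

$$\kappa_p\ge\|Q\|_{(p)}/\sqrt{qq'}.\tag{A.5}$$

*Proof of Theorem 3A.* We find sequences $y_k,z_l$ and $\beta\in[-1,0]$ such that

$$\lim_lc(y_k,z_l)=1\ \text{ for each }k,\qquad\lim_kc(y_k,z_l)=\beta\ \text{ for each }l.\tag{A.6}$$

Choosing indices in the order $l_1,k_1,l_2,k_2,\dots$ then shows that $(\beta+(1-\beta)1\{i<j\})_{i,j\le n}$ is a limit of such matrices for every $n$. By (A.5) and Lemma 1(b), $\kappa_p\ge2h_p/\pi-1$. Together with $\kappa_p\ge1$, this gives $\kappa_p\ge h_p/\pi$, and (A.2) proves the claim.

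On a closed manifold, let $o$ and $z$ realize the diameter. Berger's lemma states that for every tangent vector $v$ at $o$, some unit speed minimizing geodesic $\gamma$ from $o$ to $z$ has $\langle\gamma'(0),v\rangle\ge0$ (do Carmo, 1992, Chapter 13). There are thus two such geodesics with $\beta=\langle\gamma_1'(0),\gamma_2'(0)\rangle\le0$. Take interior points $y_k\to o$ on $\gamma_1$ and $z_l\to z$ on $\gamma_2$. The first limit in (A.6) is $c(y_k,z)=1$. The second is the first variation formula, which applies because $d(\cdot,z_l)$ is smooth near $o$.

In the hyperbolic upper half-plane, take $o=\mathrm i$, $y_k=e^k\mathrm i$ and $z_l=l+\mathrm i$. Then $|y_k|=k$, $\cosh|z_l|=1+l^2/2$ and $\cosh d(y_k,z_l)=\cosh k+l^2e^{-k}/2$. Hence $|z_l|-d(y_k,z_l)\to k$ as $l\to\infty$, and $|y_k|-d(y_k,z_l)\to0$ as $k\to\infty$. This gives (A.6) with $\beta=0$. ∎

*Proof of Theorem 3B and 3C.* It remains to bound $N_p(c)$ for a fixed $o\in S^k\subset\mathbb R^{k+1}$. Put

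$$A=\{0<|y|\le1/4\},\quad A'=\{|y|>1/4\},\quad S_+=\{0<|z|\le\pi/2\},\quad S_-=\{|z|>\pi/2\}.$$

By symmetry it suffices to treat $A'\times A'$, $A\times S_+$ and $A\times S_-$. The last region does not occur in part C.

First, the Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $\pi/2-d(y,z)=\arcsin(y^Tz)=\langle\psi(y),\psi(z)\rangle$ for a Hilbert space valued map $\psi$. Consequently $\|d\|_h\le\pi$, and $\|c\|_h\le C$ on $A'\times A'$. We also record that

$$b(y,w):=|y|+|w|-d(y,w)=\langle\psi(y)-\psi(o),\psi(w)-\psi(o)\rangle,\qquad b(y,y)=2|y|.\tag{A.7}$$

Second, consider $A\times S_+$. The function $f=\arccos^2$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$. With $y_s=o+s(y-o)$ and $z_t=o+t(z-o)$,

$$-2[y,z]=\int_0^1\!\!\int_0^1\Big\{f'(y_s^Tz_t)\,(y-o)^T(z-o)+f''(y_s^Tz_t)\,\big((y-o)^Tz_t\big)\big(y_s^T(z-o)\big)\Big\}\,ds\,dt.$$

In $y_s^Tz_t=o^Tz_t+s(y-o)^Tz_t$, the first term depends only on $z$ and lies in $[0,1]$. The second has $\|\cdot\|_h\le1/4$. By Cauchy's estimates, the $r$th Taylor coefficients of $f'$ and $f''$ at points of $[0,1]$ are bounded by $C2^r$. Thus $f'(y_s^Tz_t)$ and $f''(y_s^Tz_t)$ have $\|\cdot\|_h\le C$. Chords are shorter than arcs, so after division by $|y||z|$ the remaining factors have norm at most one. Therefore $\|c\|_h\le K$ on $A\times S_+$, for an absolute constant $K$. With (A.2), this proves part C.

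Third, consider $A\times S_-$, and put $w=-z$. By continuity we may assume $w\ne o$, so that $w\in S_+$. From $d(y,z)=\pi-d(y,w)$ we obtain

$$c(y,z)=\frac{|w|}{|z|}\,c(y,w)+\frac\pi{|z|}\,g(y,w),\qquad g(y,w)=\frac{d(y,w)-|w|}{|y|}.$$

The two coefficients are bounded functions of $z$, so it suffices to bound $N_p(g)$.

For an integer $j$, let $\Delta_j$ be the indicator of $\lfloor\log_2|w|\rfloor-\lfloor\log_2|y|\rfloor=j$. Each $\Delta_j$ is block diagonal, and on each of its blocks the kernel $r=|y|/|w|$ has $\|r\|_h\le2^{1-j}$. Fix an absolute $j_0$ with $2^{1-j_0}(1+2K)\le1/2$.

For $j<j_0$, use $g-1=-b/|y|$. By (A.7), $\|(g-1)\Delta_j\|_h\le C2^{j/2}$.

For $j\ge j_0$, write $c=c(y,w)$ and $x=r(r-2c)$, so that $g=(\sqrt{1+x}-1)/r$. On each block, $\|x\|_h\le1/2$. Write $\sqrt{1+x}=1+x/2+x^2\varrho(x)$, where the power series $\varrho$ has radius of convergence one. Then $g+c=r/2+r(r-2c)^2\varrho(x)$, and so $\|(g+c)\Delta_j\|_h\le C2^{-j}$.

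Both bounds are summable in $j$. With $T_0=\sum_{j\ge j_0}\Delta_j$, we conclude that $\|g-1+(1+c)T_0\|_h\le C$. The kernel $T_0$ is $T$ composed with a function of $y$ and a function of $w$. Lemma 1 therefore gives $N_p(g)\le C+(1+K)N_p(T)\le C\log(p+1)$, and (A.2) completes the proof. ∎

### A.4. Proofs of results in Section 5

*Proof of Theorem 4A.* The upper bound is Corollary 1. For the lower bound, we show that every $q\times q$ zero–one matrix without a zero column is a limit as in (A.5).

We use uniform distributions on planar lists of atoms, all of the same length. Up to a common factor, their squared Wasserstein distance is the minimal matching cost $D^2$. Rescaling places the atoms in the unit square and does not change $c$.

Every list contains the grid $\{(a/m,h):a=0,\dots,3qm;\ h=0,1\}$ and $q+1$ extra atoms. Fix $0<\delta<1/2$ with $q\delta^2\le1$. For $1\le i\le q$ and a nonempty $S\subset\{1,\dots,q\}$ of size $s$, the extra atoms are

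- for $o$: one at $(0,0)$ and $q$ at $(0,1)$;
- for $y_i$: one at $(3i,\delta)$ and $q$ at $(0,1)$;
- for $z_S$: one at each $(3j,1-\delta)$, $j\in S$, and $q+1-s$ at $(0,1)$.

Put $\ell=(1-\delta)^2+(s-1)\delta^2$. We claim that, as $m\to\infty$,

$$D^2(o,y_i)\to\delta^2,\quad D^2(o,z_S)\to\ell,\quad D^2(y_i,z_S)\to\begin{cases}(1-2\delta)^2+(s-1)\delta^2,&i\in S,\\ \ell+\delta^2,&i\notin S.\end{cases}$$

For the upper bounds, an extra atom on a grid line can be relocated to any grid point of that line at cost at most $3q/m$, by shifting the intermediate atoms one step. By the triangle inequality, such relocations do not affect the limits. After them, vertical moves attain the first three values. If $i\notin S$, pick $j\in S$. Move $(3i,\delta)$ down to height $0$, shift along the lower line, and lift the grid atom $(3j,0)$ to height $1-\delta$. The other $s-1$ atoms at that height come from the upper line.

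For the lower bounds, retain only the heights, for which the monotone matching is optimal. This gives the first three values. If $i\notin S$, consider the partner of $(3i,\delta)$.

- If it has height $1-\delta$, the cost is at least $9>\ell+\delta^2$.
- If it has height $1$, this pair costs at least $(1-\delta)^2$, and each of the $s$ atoms at height $1-\delta$ costs at least $\delta^2$.
- If it has height $0$, this pair costs at least $\delta^2$, and the monotone matching of the remaining heights costs $\ell$.

In every case the total is at least $\ell+\delta^2$, which proves the claim.

It follows that $c(y_i,z_S)\to(1-\delta)\ell^{-1/2}1\{i\in S\}$, which tends to $1\{i\in S\}$ as $\delta\to0$. Now let $q$ be the power of two in $(p/2,p]$, let $K$ be the Sylvester–Hadamard matrix of order $q$, and take $Q=(\mathbf 1\mathbf 1^T+K)/2$. Then $\|Q\|_{(p)}\ge(q^{3/2}-q)/2$. By (A.5) and $\kappa_p\ge1$, we have $3\kappa_p\ge\sqrt q$. By (A.2), $\rho_p\ge p/72$. ∎

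*Proof of Theorem 4B.* Take $o=I$, $y=\exp(t\xi\xi^T)$ and $z=\exp(-s\eta\eta^T)$, with unit vectors $\xi,\eta$ and $s,t>0$. Then $|y|=t$ and $|z|=s$. The matrix $z^{-1}y$ has $r-2$ eigenvalues equal to one. The other two have product $e^{s+t}$ and sum

$$e^s+e^t+(e^s-1)(e^t-1)(\xi^T\eta)^2.$$

If $\xi^T\eta=0$, they are $e^s$ and $e^t$. Otherwise their logarithms are $s+t+O(1)$ and $O(1)$ as $s,t\to\infty$. Hence, with $s/t$ fixed,

$$c(y,z)\to-1\{\xi^T\eta\ne0\}.\tag{A.8}$$

In homogeneous coordinates, orthogonality in $\mathbb R^3$ is incidence of a point and a line in the plane. So $Q-\mathbf 1\mathbf 1^T$ is a limit as in (A.5) for every point–line incidence matrix $Q$.

We use the grid of Elekes (2002) and a fourth moment argument as in Chazelle and Lvov (2001). Let $m=\lfloor p^{1/3}\rfloor$. Take the points $\{1,\dots,m\}\times\{1,\dots,2m^2\}$ and the $m^3$ lines with slope in $\{1,\dots,m\}$ and intercept in $\{1,\dots,m^2\}$. Each line contains $m$ of the points, each point lies on at most $m$ lines, and two lines share at most one point. The singular values of $Q$ therefore satisfy $\sum s_i^2=m^4$ and $\sum s_i^4=\|Q^TQ\|_F^2\le2m^5$. Hölder's inequality gives

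$$\sum s_i\ge\Big(\sum s_i^2\Big)^{3/2}\Big(\sum s_i^4\Big)^{-1/2}\ge m^{7/2}/\sqrt2.$$

Since $Q$ has rank at most $p$, (A.5) yields $\kappa_p\ge\sqrt m/2-1$. Together with $\kappa_p\ge1$, this gives $\kappa_p\ge\sqrt m/4$. Now apply (A.2). ∎

### A.5. Proofs of results in Section 6

*Proof of Theorem 5.* Let $n=4^k$ with $k$ even, and let $K=(\mathbf 1\mathbf 1^T-2I_4)^{\otimes k}$. This symmetric sign matrix has unit diagonal and satisfies $K^2=nI$ and $K\mathbf 1=\sqrt n\,\mathbf 1$. Thus $H=(I+K/\sqrt n)/2$ is an orthogonal projection that fixes $\mathbf 1$ and has constant diagonal. It is the hat matrix of a design with $p=(n+\sqrt n)/2-1$ predictors. In each row, the negative entries sum to $-\nu$, where $\nu=(\sqrt n-1)/4$.

Take $r=n$, $o=I$ and $Y_j=\exp(t\xi_j\xi_j^T)$, where the $\xi_j$ are the coordinate vectors. Let $\eta_i$ be a unit vector with support $\{j:H_{ij}<0\}$. By (A.8), the $i$th criterion (A.1) takes the value $-\nu^2t^2\{1+o(1)\}$ at $\exp(-\nu t\,\eta_i\eta_i^T)$, as $t\to\infty$. At any $\omega$ it is at least $-2(1+2\nu)t|\omega|$. Hence

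$$|\hat Y_i|\ge\frac{\nu^2t}{2+4\nu}\{1+o(1)\}.$$

We have $d(Y_i,\hat Y_i)\ge|\hat Y_i|-t$, and the total sum of squares is at most $nt^2$. For large $k$, it follows that $\liminf_t(1-\hat R^2_\oplus)\ge\{\nu^2/(2+4\nu)-1\}^2$. The right side is asymptotic to $p/128$, so the claim holds for large $k$ and $t$. ∎

*Proof of Theorem 6.* Let $E_l$ be the real span of the matrix coefficients of the irreducible representation of dimension $2l+1$. These spaces are orthogonal and span the polynomials. The characters are $\chi_l(\theta)=\sin\{(l+\frac12)\theta\}/\sin(\theta/2)$, and the rotation angle has density $(2/\pi)\sin^2(\theta/2)$ on $[0,\pi]$. The component of $d^2(\cdot,\omega)$ in $E_l$ is thus $a_l\chi_l(d(\cdot,\omega))$, where

$$a_l=\frac1\pi\int_0^\pi\theta^2\{\cos l\theta-\cos(l+1)\theta\}\,d\theta=\begin{cases}2+\pi^2/3,&l=0,\\2(-1)^l\{l^{-2}+(l+1)^{-2}\},&l\ge1.\end{cases}$$

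In particular, $Ed^2(Y,\omega)=a_0$ for every $\omega$.

Fix a half-turn $g$. The map $f\mapsto f(\cdot\,g)$ is an orthogonal involution of each $E_l$. Let $E_l^-$ be its eigenspace for the eigenvalue $-1$. Define $V_1=E_0\oplus E_1$ and, for $L\ge2$,

$$V_L=\bigoplus_{l\le L}E_l\ \oplus\bigoplus_{L<l\le2^L,\ l\text{ even}}E_l^-.$$

These spaces increase and exhaust the polynomials. They are invariant under left translations, so the leverage, which is the sum of squares of an orthonormal basis, is constant. For $V_1$, the criterion (6.1) is $a_0-\frac52\{1+2\cos d(Y,\omega)\}$, which is minimized only at $\omega=Y$.

For $L\ge2$, put $U=\sum_{l\le L}a_l\chi_l$ and $Z=\sum_{L<l\le2^L,\ l\text{ even}}a_l\chi_l$. Then

$$M(\omega,X)=U(d(Y,\omega))+\tfrac12Z(d(Y,\omega))-\tfrac12Z(d(Yg,\omega)).$$

We have $|\chi_l|\le\chi_l(0)=2l+1$ and $|\chi_l(\theta)|\le\pi/\theta$. For $l\ge1$, we also have $4/(l+1)^2\le|a_l|\le4/l^2$. For large $L$, these bounds give

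$$|U|\le C\log L,\qquad Z(0)\ge L,\qquad|Z(\theta)|\le\frac{4\pi}{L\theta}.$$

Moreover, $Z\ge-16$. Indeed, a negative term of $Z(\theta)$ requires $(l+\frac12)\theta>\pi$, hence $l>\pi/(2\theta)$, and the sum of $4/l^2$ over such $l$ is at most $16\theta/\pi$.

Since $d(Y,Yg)=\pi$, we obtain $M(Yg,X)\le C\log L-L/2$. On the other hand, $M(\omega,X)\ge-C\log L$ whenever $d(Yg,\omega)\ge1/L$. For large $L$, every minimizer therefore lies within $1/L$ of $Yg$, and so at distance at least $\pi-1/L$ from $Y$. This gives the limit of $R^2_\oplus$. The bound on $M(Yg,X)$ also shows that $D\to\infty$. ∎
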